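# On the generalisation power of weighted neighbour voting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distance-based classifier lets the stored examples vote, and the closer ones count more. We study which pattern languages can be learnt in this way, uniformly over all distributions. Throughout, the domain is countable, labels are binary and noise-free, and the distance is chosen before the sample is seen. We obtain three results. First, giving the $i$-th neighbour a weight proportional to $1/i$ is universal: under any distance, if some fixed non-increasing rank weights make the expected share of wrong votes vanish, then so do these harmonic weights. Second, weighting enlarges what can be learnt. We give a language of first-order atoms that the harmonic rule learns with error $O(m^{-1/4})$ from $m$ examples under a suitable metric, whereas no $k$-nearest-neighbour rule with a predetermined $k$ and no predetermined non-negative kernel learns it under any distance. Third, no vote with weights non-increasing in the distance can replace Plotkin's *lgg*. If there are infinitely many ground terms and some atom has two distinct variables, then every such vote has worst-case error at least $1/36$ on the language of atoms, for every distance and every sample size.

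## 1 Introduction

There are two traditional ways of going beyond a set of structured examples. We can compute a pattern that covers them, as Plotkin's least general generalisation (*lgg*) does [15], or we can define a distance and let the neighbours of a new object vote on its class. Estruch, Ferri, Hernández-Orallo and Ramírez-Quintana [11] connect the two by requiring a pattern to cover the objects that lie between its examples. They show that the *lgg* of atoms meets this requirement for the distance of [16].

That requirement is geometric, and it leaves the statistical question open. If the classes really are described by patterns, is there a distance under which a vote recovers them? And does the answer depend on how the votes are weighted?

Weighted votes have a long history [10], but the classical analyses credit them with modest gains. For a fixed number of neighbours, equal weights are asymptotically best [4]. Under smoothness assumptions, the optimal non-negative weights improve the excess risk of the $k$-nearest-neighbour rule ($k$-NN) by a constant factor [17]. Consistency and sample size have been studied for a given distance or similarity measure [1, 7, 8, 13, 18]. Limitations that hold for every representation are known for linear classifiers [3, 5]. We know of no earlier work that compares voting rules when each of them may use its best distance.

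In this paper we make that comparison for distribution-free learning from noise-free examples.

- The *harmonic rule*, with weights proportional to $1/i$, is universal among non-increasing rank weights. Here success means that the expected share of wrong votes tends to zero, which is a uniform version of Stone's consistency [18] (Proposition 3).
- There is a language of atoms that the harmonic rule learns under a suitable metric, and that no $k$-NN rule and no kernel rule learns under any distance, if $k$ or the kernel is fixed before the sample is seen. Among the weights $i^{-\alpha}$ with $\alpha\ge0$, only $\alpha=1$ can learn it (Propositions 4 and 5).
- Over an infinite Herbrand universe, the language of all atoms can be learnt by some voting rule under some distance if and only if no atom has two distinct variables (Propositions 6 and 7).

Several ingredients come from earlier work. Harmonic weights satisfy Stone's conditions in Euclidean space [18], and they are the rank analogue of the Hilbert kernel [9]. Bounding how many points can have a given point as a close neighbour is the idea of Stone's lemma, whose metric form is related to the Nagata dimension [7]. We also use randomly centred balls [6], leave-one-out counting [14], and Ramsey's theorem as a tool for learning lower bounds [2].

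The paper is organised as follows. Section 2 defines voting rules and gives a basic obstruction. Section 3 proves the universality of the harmonic rule. Section 4 separates it from $k$-NN and kernel rules. Section 5 treats atoms, clauses and words, and Section 6 lists what remains open. Two technical propositions are proved in the Appendix.

## 2 Preliminaries

Let $X$ be a countable set of objects and let $\mathcal L$ be a pattern language. As in [11], a pattern $P$ denotes a set $Set(P)\subseteq X$. A target pattern labels each object according to whether it belongs to this set.

**Definition 1 (Dissimilarity)** A dissimilarity is a map $d$ from $X\times X$ to a totally ordered set such that $d(x,x)<d(x,y)$ whenever $x\ne y$.

This includes every metric, and also pair-valued distances such as that of [16]. Symmetry is not required and ties are allowed.

A query $x$ and examples $x_1,\dots,x_m$ are drawn independently from a distribution $\mu$ on $X$. The examples are ranked by increasing $d(x,x_i)$, with ties broken by the index $i$. Objects with the label of the query are its *friends*, and the others are its *opponents*.

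**Definition 2 (Voting rule)** A voting rule gives a weight $w_i$ to the example of rank $i$, where $w_1\ge\dots\ge w_m\ge0$ and $\sum_i w_i=1$. It predicts the label with the larger total weight. The weights may depend on anything, including the query, the labels, the target and $\mu$. If they depend only on $m$ and $i$, we speak of a *rank rule*.

**Example 1** For any sequence $k=k(m)$, $k$-NN is the rank rule with $w_1=\dots=w_k=1/k$. The *harmonic rule* has $w_i=1/(iH_m)$, where $H_m=\sum_{i\le m}1/i>\ln m$.

A *kernel rule* gives $x_i$ a weight proportional to $K_m(x,x_i)$, for a function $K_m\ge0$ fixed in advance. It uses equal weights if all these values vanish. It is a voting rule when $K_m$ is a non-increasing function of $d$.

**Definition 3 (Learning)** Let $V$ be the total weight of the opponents in the sample, and put
$$R_m=\sup_{P\in\mathcal L,\ \mu}\Pr(V\ge 1/2),\qquad S_m=\sup_{P\in\mathcal L,\ \mu}\mathbb E\,V .$$
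A rule *learns* $\mathcal L$ under $d$ if $R_m\to0$, and it *learns $\mathcal L$ strongly* if $S_m\to0$.

Markov's inequality gives $R_m\le2S_m$. All our lower bounds on $R_m$ come from the event $V>1/2$, so the treatment of tied votes does not matter.

The next proposition describes a situation in which no choice of weights can help.

**Proposition 1** *Let $\mu$ have finite support and let $a$ be a query. Suppose that all friends in the support other than $a$, together with some opponents, are divided into numbered stages such that:*

1. *in each stage, the friends carry at most a fraction $\beta\le1/2$ of the mass;*
2. *for an opponent $b$ and a friend $f$, we have $d(a,b)\le d(a,f)$ if they are in the same stage, and $d(a,b)<d(a,f)$ if the stage of $b$ is earlier.*

*Then every voting rule has $V>1/2$ at $a$ with probability at least $1-2\beta-m\mu(a)$.*

**Proof 1** List the examples that fall in some stage, first by stage and then by index. Given the stage of every example, the listed examples are friends independently, each with probability at most $\beta$. A simple random walk that steps down with probability $\beta$ is positive at all positive times with probability $1-2\beta$. Hence, with probability at least $1-2\beta-m\mu(a)$, the object $a$ is not in the sample and the opponents have a strict majority in every non-empty prefix of the list.

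Assume this, and let $I$ be a non-empty initial segment of the ranking. If $I$ contains friends, let $f$ be the one that comes last in the list. By condition 2 and the tie-breaking convention, every opponent listed before $f$ belongs to $I$. So the opponents have a strict majority in $I$, as they also do if $I$ contains no friend. Finally, any non-increasing weight vector is a convex combination of uniform weights on initial segments. ∎

**Definition 4 (Hub)** An object $b$ is a hub of a set $A$ if all members of $A$ have the label opposite to that of $b$, and $d(a,b)\le d(a,a')$ for all distinct $a,a'\in A$.

**Proposition 2** *If, for some target in $\mathcal L$, a set of $m$ objects has a hub, then for some distribution every voting rule with $m$ examples has $\Pr(V>1/2)\ge1/16$.*

**Proof 2** Give mass $3/4$ to the hub and $1/(4m)$ to each member of the set. Apply Proposition 1 to each member, with a single stage and $\beta=1/4$. ∎

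## 3 A universal rank rule

A rule with a fixed $k$ looks at neighbourhoods of one size, whereas the harmonic rule gives the same weight to every scale. The following result shows that this never costs strong learnability.

**Proposition 3 (Universality)** *Let $\mathcal L$ be any language and $d$ any dissimilarity. If some rank rule learns $\mathcal L$ strongly under $d$, then so does the harmonic rule.*

We first express $\mathbb E\,V$ as an integral over scales. Fix a target and a distribution $\mu$, and let $A,B$ be the two label classes, in either order.

For $x\in A$, lay out the spheres $\{y:d(x,y)=r\}$ along $[0,1]$ in increasing order of $r$, as intervals whose lengths are their masses. Let $g_x(s)$ be the proportion of $B$ in the sphere that covers $s$, and put $g=\sum_{x\in A}\mu(x)g_x\le1$.

We can draw an example by choosing a uniform $s\in[0,1]$ and then a point of the corresponding sphere. Examples in the same sphere are exchangeable, so ranking by $s$ does not change the law of the ranked labels. An example at position $s$ has rank $1+\mathrm{Bin}(m-1,s)$. Therefore, for a rank rule, the queries in $A$ contribute to $\mathbb E\,V$ exactly
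$$\int_0^1 g(s)\psi(s)\,ds,\qquad\text{where }\ \psi(s)=m\,\mathbb E\,w_{1+\mathrm{Bin}(m-1,s)} .\tag{1}$$
The function $\psi$ is a non-increasing probability density, bounded by $m$.

The main step is Proposition 8 (see Appendix). It says that if (1) is small for all distributions, then it remains small when all neighbourhoods are shrunk by a common factor.

**Proof 3** Let $w$ learn $\mathcal L$ strongly. Fix $t\ge2$ with $R_t(w)<1/16$. By Proposition 2, no set of $t$ objects has a hub, for any target.

Fix $m_0$, let $\psi$ be the density of $w$ for $m_0$ examples, and put $\epsilon=S_{m_0}(w)$. Proposition 8 gives
$$\int_0^1g(\sigma s)\psi(s)\,ds\le2t^2\sqrt\epsilon\qquad(0<\sigma\le1).\tag{2}$$
Let $J=\int_{1/m}^1g(r)\,dr/r$. Since $0\le g\le1$, for every $s\in(0,1]$ we have
$$\int_{1/m}^1g(\sigma s)\frac{d\sigma}\sigma=\int_{s/m}^{s}g(r)\frac{dr}r\ \ge\ J-\ln\frac1s .$$
Integrate (2) against $d\sigma/\sigma$ over $[1/m,1]$. As $\int_0^1\psi(s)\ln(1/s)\,ds\le m_0$, we obtain
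$$J\le2t^2\sqrt\epsilon\,\ln m+m_0 .$$

The density of the harmonic rule is $(1-(1-s)^m)/(sH_m)$, which is at most $\min(m,1/s)/H_m$. So its contribution (1) is at most $(1+J)/H_m$. Adding the two label classes,
$$S_m(\text{harmonic})\le4t^2\sqrt{S_{m_0}(w)}+\frac{2(m_0+1)}{H_m}.$$
Let $m\to\infty$ and then $m_0\to\infty$. ∎

There is a consequence for the choice of $k$. Harmonic weights are a convex combination of $k$-NN weights, so for each target and distribution some $k\le m$ has error at most $2S_m(\text{harmonic})$. By Hoeffding's inequality, selecting $k$ on $m$ further examples adds $O(\sqrt{\ln m/m})$ to the expected error. Hence $k$-NN with a validated $k$ learns every language that some rank rule learns strongly under the same dissimilarity.

## 4 A language beyond nearest-neighbour and kernel rules

We now show that the harmonic rule can do something that $k$-NN cannot do under any distance.

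### 4.1 The pattern language

The objects are the ground atoms $q(j,u)$, where $j$ is a positive integer and $u$ is a finite list of positive integers. We think of $j$ as a cursor, and write $j_x$ for the cursor of $x$. The *cursor language* $\mathcal L_c$ has three kinds of patterns:

- the ground atoms;
- the *sweeps* $q(Z,u)$, in which the list is fixed and the cursor is a variable;
- the *slots* $q(j,[u_1,\dots,u_{j-1},Z,u_{j+1},\dots,u_n])$, in which only the entry under the cursor is a variable.

Distinct slots are disjoint, and a sweep and a slot share at most one object. The language is easy for a symbolic learner, since the *lgg* of any two distinct positive examples is the target.

### 4.2 The metric space

Pad every list with infinitely many zeros. Let $h(x,y)$ be the first position at which the lists of $x$ and $y$ differ, with $h(x,y)=\infty$ if they are equal.

We use two linear orders on the objects. The order $\prec$ is lexicographic on the padded list and then on the cursor. The order $\prec'$ is any linear order in which every slot is an interval. As $X$ is countable, there are maps $\phi,\phi':X\to(0,1)$ that are strictly increasing for $\prec$ and $\prec'$ respectively.

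Let $x\ne y$ and $h=h(x,y)$. We say that $x$ and $y$ are *linked* if $j_x=j_y=h$. Put
$$\delta(x,y)=\begin{cases}|\phi'(x)-\phi'(y)|&\text{if both cursors equal }h,\\ |\phi(x)-\phi(y)|&\text{if neither cursor equals }h,\\ 1+|\phi(x)-\phi(y)|&\text{otherwise,}\end{cases}$$
$$d_c(x,y)=\begin{cases}2+\delta(x,y)&\text{if }h=\infty,\\ 3+4^{-h}\,(1+\delta(x,y))&\text{if }h<\infty,\end{cases}$$
and $d_c(x,x)=0$. This function is symmetric and its non-zero values lie in $(2,4)$, so it is a metric. A larger $h$ always means a smaller distance, and for equal $h$ the comparison is decided by $\delta$.

The idea is as follows. A member of a slot first sees the objects with which it shares a long prefix, and these may all be opponents. Only afterwards does it see the rest of its slot. An adversary can place these misleading examples around any prescribed rank $k$. However, for most queries they fill only a bounded number of scales.

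### 4.3 The rules that learn the language

**Definition 5 (Concentration)** For a rank rule and $C\ge2$, let $W_m(C)$ be the maximum, over $1\le k\le m$, of the total weight of the ranks in $[k,Ck]\cup[m/C,m]$. The concentration of the rule is
$$\theta=\sup_{C\ge2}\ \limsup_{m\to\infty}W_m(C).$$

**Example 2** For $k$-NN we have $W_m(C)\ge1-1/C$, so $\theta=1$ for every sequence $k(m)$. Weights proportional to $i^{-\alpha}$ also have $\theta=1$ if $\alpha>1$, because of the ranks $[1,C]$. The same holds if $0\le\alpha<1$, because of the ranks $[m/C,m]$. The harmonic rule has $W_m(C)\le2(1+\ln C)/H_m$, so $\theta=0$.

**Proposition 4 (Separation)** *Consider a rank rule of concentration $\theta$.*

1. *If $\theta<1/2$, it learns $\mathcal L_c$ under $d_c$, and if $\theta=0$ it does so strongly. The harmonic rule has $R_m\le131\,m^{-1/4}$.*
2. *If $\theta>1/2$, it learns $\mathcal L_c$ under no dissimilarity. If $\theta>0$, it learns $\mathcal L_c$ strongly under no dissimilarity. Both statements hold even if the dissimilarity may change with $m$.*

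**Proof 4** *Part 1.* Proposition 9 (see Appendix) states that $\Pr(V>W_m(C))\le48/C$ under $d_c$. The first two claims follow by letting $m\to\infty$ and then $C\to\infty$.

For the harmonic rule take $C=m^{1/4}/e$. We may assume $C\ge2$, as otherwise the claimed bound exceeds 1. Then $W_m(C)\le\ln m/(2H_m)<1/2$, so $R_m\le48e\,m^{-1/4}\le 131\,m^{-1/4}$.

*Part 2.* We start with a counting observation. Let $G$ consist of the $n^{n+1}$ atoms whose list has length $n$ and whose cursor and entries lie in $\{1,\dots,n\}$. They are covered by $n^n$ sweeps and $n^n$ slots. Suppose that each $x\in G$ is assigned an object $f(x)\in G\setminus\{x\}$. Then $f(x)$ lies outside the sweep of $x$ or outside its slot. Therefore
$$\text{some pattern }P\text{ covers at least }n/2\text{ objects }a\in G\text{ with }f(a)\notin Set(P).\tag{3}$$

Fix $0<\eta\le1$. Choose $C$ such that $W_m(C)\ge\theta-\eta$ for infinitely many $m$. Fix such an $m$, a rank $k$ attaining the maximum, and any dissimilarity $d$.

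Let $f(x)$ be an object nearest to $x$ in $G\setminus\{x\}$. Number the objects given by (3). Colour each pair $i<l$ by the truth values of
$$d(a_i,a_l)=d(a_i,f(a_i))\qquad\text{and}\qquad d(a_l,a_i)=d(a_l,f(a_l)).$$
For large $n$, Ramsey's theorem gives a monochromatic subsequence $a_1,\dots,a_{m+1}$. If one of the equalities holds on it, then its last or its first member, taken as the target, is a hub of the others. In that case $\Pr(V>1/2)\ge1/16$ by Proposition 2.

Otherwise $d(a_i,f(a_i))<d(a_i,a_l)$ for all $i\ne l$. Take $P$ as the target and put
$$s=\max\Big(1,\Big\lfloor\frac m{8Ck}\Big\rfloor\Big),\qquad\rho=\frac\eta{160C}.$$
For $i\le s$, give mass $\rho/s$ to $a_i$ and mass $(1-\rho)/s$ to $f(a_i)$, adding masses where objects coincide. Consider a query $a_i$.

Every rank from $m/(8C)$ onwards has weight at most $8C/m$, and the expected number of friends in the sample is $\rho m$. By Markov's inequality, the friends in these ranks weigh at most $\eta$, except with probability $1/20$. If $k\ge m/(8C)$, this already gives $V\ge\theta-2\eta$.

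If $k<m/(8C)$, then $m/(16Ck)\le s\le m/(8Ck)$, and we use two more estimates.

- The number of copies of $a_i$ in the sample has mean at most $16Ck\rho\le k/10$. It is below $k$ except with probability $1/10$.
- The number of copies of $f(a_i)$ is binomial with mean $\lambda\ge7Ck$. By Chebyshev's inequality it is at least $Ck$, except with probability $\lambda/(6\lambda/7)^2<1/5$.

When both events occur, all ranks in $[k,Ck]$ are held by opponents.

The queries $a_i$ have total mass $\rho$, so in both cases $\Pr(V\ge\theta-2\eta)\ge\rho/2$. This bound does not depend on $m$ or $d$. Choosing $\eta$ with $\theta-2\eta>1/2$, or with $\theta-2\eta>0$, proves the two claims. ∎

Thus strong learnability of $\mathcal L_c$ by a rank rule is equivalent to $\theta=0$. By the remark after Proof 3, choosing $k$ by validation also succeeds on $\mathcal L_c$, although every predetermined sequence $k(m)$ fails. Kernel rules fail as well, however the kernel is designed.

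**Proposition 5** *Every kernel rule has $R_m\ge1/18$ on $\mathcal L_c$, for every $m$.*

**Proof 5** Let $f(x)$ maximise $K_m(x,\cdot)$ on $G\setminus\{x\}$. For $y\in G\setminus\{x\}$ put $\kappa(x,y)=K_m(x,y)/K_m(x,f(x))$, or $\kappa(x,y)=1$ if the denominator vanishes. On a sample from $G\setminus\{x\}$, the weights are proportional to $\kappa(x,\cdot)$ whenever these values are not all zero.

Cover $[0,1]$ by the bin $[0,1/m)$ and finitely many bins $[2^r/m,2^{r+1}/m)$ with $r\ge0$. By (3) and Ramsey's theorem, for large $n$ there are a pattern $P$ and objects $a_1,\dots,a_{m+1}\in Set(P)$, with $f(a_i)\notin Set(P)$, such that the values $\kappa(a_i,a_l)$ with $i<l$ share a bin, and so do those with $i>l$.

Suppose that both bins are $[0,1/m)$. Take the target $P$. For $i\le m$, give mass $1/(4m)$ to $a_i$ and $3/(4m)$ to $f(a_i)$. With probability at least $1-1/4-e^{-3/4}>1/4$, the sample contains $f(a_i)$ but not $a_i$. At the query $a_i$, that one opponent then outweighs all the friends. The error is at least $1/16$.

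Otherwise, after reversing the sequence if necessary, $\kappa(a_i,a_l)<2\kappa(a_i,a_{m+1})$ for all distinct $i,l\le m$. Take the ground atom $a_{m+1}$ as the target, give it mass $11/12$, and give $1/(12m)$ to each other $a_i$. With probability at least $1-1/12-1/4=2/3$, the query $a_i$ is not in the sample and fewer than $m/3$ examples are its friends. Then $V>1/2$. The error is at least $1/18$. ∎

## 5 Voting rules for atoms and clauses

In the cursor language, no two parts of an object can be tested independently. We now show that as soon as they can, every voting rule fails, even one whose weights are chosen with knowledge of the target.

**Definition 6 (Grid)** A language *contains grids* if for every $N$ there are distinct objects $x_{ij}$, $1\le i,j\le N$, such that each row and each column of this array is the intersection of the array with $Set(P)$ for some pattern $P$.

**Proposition 6 (Impossibility)** *If $\mathcal L$ contains grids, then $R_m\ge1/36$ for every dissimilarity, every voting rule and every $m$.*

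**Proof 6** We use the product Ramsey theorem [12]. Given $M$ and a number of colours, it provides $N$ such that every colouring of the $3\times3$ subarrays of an $N\times N$ array is constant on the $3\times3$ subarrays of some $M\times M$ subarray.

Colour a $3\times3$ subarray by the outcomes of all comparisons between $d(x,y)$ and $d(x,z)$ for entries $x,y,z$ of it. Take $M=6m+1$ and pass to a monochromatic subarray. For three entries in distinct rows and distinct columns, the comparison now depends only on the relative order of their rows and of their columns.

Write $z_i=x_{ii}$. Reversing both orders if necessary, we may assume that
$$d(z_i,z_j)\le d(z_i,z_l)\qquad(l<i<j).\tag{4}$$
If $d(z_i,z_l)\le d(z_i,z_j)$ for all $i<j<l$, take the last row as the target. Then $z_M$ is a hub of $\{z_1,\dots,z_m\}$, and Proposition 2 applies. So we may also assume that
$$d(z_i,z_j)<d(z_i,z_l)\qquad(i<j<l).\tag{5}$$

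Now let $y$ and $y'$ have larger row and column indices than $x$, where $y$ has a smaller row and a larger column than $y'$. The comparison of $d(x,y)$ with $d(x,y')$ is the same for all such triples. Transposing the array reverses it and fixes the diagonal. So we may assume that $d(x,y)\le d(x,y')$.

Take the last column as the target. For $1\le i\le2m$, put $a_i=z_{3i}$ and $b_i=x_{3i-2,M}$. Whenever $i<j$, and either $l\ge j$ or $l<i$, the last assumption together with (4) and (5) gives
$$d(a_i,b_j)\le d(a_i,z_{3j-1})<d(a_i,a_j)\le d(a_i,a_l).\tag{6}$$

Give mass $1/(18m)$ to each $a_i$ and $8/(18m)$ to each $b_i$. Consider a query $a_i$ with $i\le m$. For $j>i$, place $a_j$ and $b_j$ in stage $j$. For $l<i$, place $a_l$ in stage $l+m$. Each stage has one opponent and at most two friends. By (6), Proposition 1 applies with $\beta=1/5$, so the rule errs at $a_i$ with probability at least $3/5-1/18>1/2$. These queries have total mass $1/18$. ∎

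**Proposition 7** *Consider a countable signature with infinitely many ground terms. Let $X$ be the set of ground atoms and $\mathcal L$ the set of all atoms, each denoting its ground instances. Some voting rule learns $\mathcal L$ under some dissimilarity if and only if no atom contains two distinct variables.*

**Proof 7** Suppose that some atom has two distinct variables. After grounding any other variables, write it as $A(Z_1,Z_2)$. For distinct ground terms $t_1,t_2,\dots$, the objects $A(t_i,t_j)$ form grids with rows $A(t_i,Z_2)$ and columns $A(Z_1,t_j)$. Proposition 6 applies.

Otherwise the syntax tree of every atom is a path, so ground atoms are words. A pattern denotes a single word or all the words of $X$ with a given prefix. Both are intervals of the lexicographic order. Embed this order in the real line and use 1-NN. Among any $m+1$ examples, only the at most four examples next to an end of the interval can be misclassified by the others. By exchangeability, $R_m\le4/(m+1)$. ∎

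**Example 3** Take one binary predicate, infinitely many constants and no function symbols. Every proper generalisation of an atom has more distinct variables, so the *lgg* of a set of positive examples is the *lgg* of at most three of them. It never covers a negative example. By the same leave-one-out argument, its expected error is at most $3/(m+1)$.

Moreover, the *lgg* is distance-based in the sense of [11] for the distance of [16]. Nevertheless, by Proposition 6, no vote under that distance or any other has worst-case error below $1/36$.

**Example 4** If $A_1,B_1,A_2,B_2,\dots$ are distinct ground atoms, the clauses $\{A_i,B_j\}$ form grids whose rows and columns are given by unit clauses. So Proposition 6 applies to clauses over any infinite Herbrand base, under implication or $\theta$-subsumption. It also applies to substring patterns over the alphabet $\{a,b,c\}$, through the words $ca^icb^jc$ and the patterns $*ca^ic*$ and $*cb^jc*$.

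## 6 Conclusions and future work

For distribution-free learning from noise-free examples, we have exhibited two gaps that no choice of distance can close. The first separates $k$-NN and kernel rules fixed in advance from the harmonic rule, which is universal among rank rules for strong learning. The second separates all voting rules from the *lgg*, and it appears already for one binary predicate over infinitely many constants. A generalisation operator that is consistent with a distance can therefore predict what no vote under that distance can.

Some questions remain open. Proposition 3 assumes strong learning, and we do not know whether $R_m\to0$ is enough. Proposition 4 does not decide ordinary learning when $\theta=1/2$. We have not characterised the arbitrary languages that can be learnt by voting under some distance. Finally, our lower bounds rely on Ramsey's theorem, so they say little about small finite domains, and they do not cover methods that learn the distance or discard examples.

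## 7 Appendix

Here we prove the two propositions used in Sections 3 and 4.

**Proposition 8 (Change of scale)** *Fix a target with label classes $A$ and $B$, and suppose that no set of $t\ge2$ objects has a hub. Let $\psi$ be a non-increasing probability density on $[0,1]$. Suppose that, for every distribution, the function $g$ of Section 3 satisfies $\int_0^1g\psi\le\epsilon$. Then, for every distribution $\mu$ and every $0<\sigma\le1$,*
$$\int_0^1g(\sigma s)\psi(s)\,ds\le2t^2\sqrt\epsilon .$$

**Proof 8** All sums run over the support of $\mu$.

*Balls of given mass.* Let $\nu$ be a finite measure, let $0<p\le\nu(X)$ and let $\nu(y)>0$. Define $\chi^\nu_p(x,y)$ by truncating to $[0,1]$ the number
$$\frac{p-\nu\{z:d(x,z)<d(x,y)\}}{\nu\{z:d(x,z)=d(x,y)\}} .$$
This is the ball of mass $p$ around $x$, with its boundary sphere counted fractionally, so $\sum_y\chi_p^\nu(x,y)\nu(y)=p$. We write $\chi_p$ for $\chi^\mu_p$. If $\nu\le\mu$, then $\chi_p^\nu\ge\chi_p$ wherever the former is defined. Also,
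$$\chi_p(z,y)\,\mathbf 1[d(z,x)<d(z,y)]\le\chi_p(z,y)\,\chi_p(z,x).\tag{7}$$

Put
$$F(\nu,p)=\frac1p\sum_{x\in A,\ y\in B}\chi^\nu_p(x,y)\,\nu(x)\nu(y).$$
Then $F(\mu,p)=\frac1p\int_0^pg$. Being non-increasing, $\psi$ is a mixture of the uniform densities on the intervals $[0,p]$, where $p$ has some law $\pi$ on $(0,1]$. So the quantity to be bounded is $\mathbb E_{p\sim\pi}F(\mu,\sigma p)$.

For a measure $\nu$ of total mass $\sigma$ we have $F(\nu,\sigma p)=\sigma F(\nu/\sigma,p)$. The hypothesis, applied to $\nu/\sigma$, gives
$$\mathbb E_{p\sim\pi}F(\nu,\sigma p)\le\sigma\epsilon .\tag{8}$$

*Absence of hubs.* Fix $y\in B$. Any $x_1,\dots,x_t\in A$ satisfy $d(x_i,x_l)<d(x_i,y)$ for some $i\ne l$. This follows from Definition 1 if two of them coincide, and from the absence of hubs otherwise. Let $\alpha$ be a finite measure on $A$. Drawing the $x_i$ independently in proportion to $\alpha$, a union bound gives
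$$\alpha(A)^2\le t^2\sum_{z,x\in A}\alpha(z)\alpha(x)\,\mathbf 1[d(z,x)<d(z,y)].\tag{9}$$
For $\alpha(z)=\chi_p(z,y)\mu(z)$, the right-hand side is at most $t^2p\,\alpha(A)$ by (7). Hence $\alpha(A)\le t^2p$, and in particular
$$\gamma_p(x,y):=\sum_{z\in A}\mu(z)\chi_p(z,x)\chi_p(z,y)\le t^2p .\tag{10}$$

*A random part of $\mu$.* Fix $p\in(0,1]$ and let $n=\lfloor1/p\rfloor\ge1/(2p)$. Draw $z_1,\dots,z_n$ independently from $\mu$, and put
$$\tau(x)=1-\prod_{i=1}^n\big(1-\chi_{\sigma p}(z_i,x)\big).$$
The measure $\tau\mu$ has mass at most $n\sigma p\le\sigma$. So there is a measure $\nu$ of mass exactly $\sigma$ with $\tau\mu\le\nu\le\mu$. Define
$$\kappa(x,y)=\mathbb E_{p'\sim\pi}\,\frac{\chi_{\sigma p'}(x,y)}{\sigma p'} .$$
Applying (8) to $\nu$ yields
$$\sum_{x\in A,\ y\in B}\kappa(x,y)\,\tau(x)\tau(y)\,\mu(x)\mu(y)\le\sigma\epsilon .\tag{11}$$

For numbers $a_i,b_i\in[0,1]$ we have
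$$\Big(1-\prod_i(1-a_i)\Big)\Big(1-\prod_i(1-b_i)\Big)\ge1-\prod_i(1-a_ib_i).$$
To see this, take mutually independent events $E_i,E'_i$ of probabilities $a_i,b_i$, and note that $\bigcup(E_i\cap E_i')\subseteq(\bigcup E_i)\cap(\bigcup E'_i)$.

Write $\gamma=\gamma_{\sigma p}(x,y)$. By (10), $n\gamma\le t^2$. Averaging over the centres $z_i$ therefore gives
$$\mathbb E\,[\tau(x)\tau(y)]\ge1-(1-\gamma)^n\ge\tfrac12\min(1,n\gamma)\ge\frac{n\gamma}{2t^2}\ge\frac\gamma{4t^2p}.$$
Taking expectations in (11), we obtain
$$\sum_{x\in A,\ y\in B}\kappa(x,y)\,\frac{\gamma_{\sigma p}(x,y)}{\sigma p}\,\mu(x)\mu(y)\le4t^2\epsilon .$$

*Conclusion.* Average the last inequality over $p\sim\pi$ and use (7). With $\alpha_y(x)=\kappa(x,y)\mu(x)$, this gives
$$\sum_{y\in B}\mu(y)\sum_{z,x\in A}\alpha_y(z)\alpha_y(x)\,\mathbf 1[d(z,x)<d(z,y)]\le4t^2\epsilon .$$
The bound preceding (10) shows that $\alpha_y(A)\le t^2$, so (9) applies and $\sum_{y\in B}\mu(y)\alpha_y(A)^2\le4t^4\epsilon$. By the Cauchy–Schwarz inequality,
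$$\mathbb E_{p\sim\pi}F(\mu,\sigma p)=\sum_{y\in B}\mu(y)\alpha_y(A)\le2t^2\sqrt\epsilon .\qquad∎$$

**Proposition 9** *Under $d_c$, for every target in $\mathcal L_c$, every distribution, every rank rule and every $C\ge2$, we have $\Pr(V>W_m(C))\le48/C$.*

**Proof 9** Put $\epsilon=2/C$ and $n=m+1$. Fix a sequence of $n$ objects, possibly with repetitions, and call its terms *items*. Each item is used as a query, with the other $m$ as the sample. By exchangeability, it suffices to show that at most $24\epsilon n$ items can have $V>W_m(C)$, however ties are broken.

Call an item *good* if its opponents can be split into two groups, either of which may be empty:

- a *near group* of at most $r/\epsilon$ items, all of rank at least $r$, for some integer $r\ge1$;
- a *far group* of items of rank at least $\epsilon n$.

For a good item, the opponents of rank below $m/C$ belong to the near group. Moving them to the consecutive ranks $r,r+1,\dots$ does not decrease their weight. These ranks are below $m/C$ and at most $r+r/\epsilon\le Cr$. Hence $V\le W_m(C)$, and it remains to count the items that are not good.

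For an item $x$ and a set $Y$ of objects not containing it, let $r(x,Y)$ be the number of items $z$, including $x$ itself, such that $d_c(x,z)<d_c(x,y)$ for all $y\in Y$. Every item in $Y$ has rank at least $r(x,Y)$ for the query $x$.

**(a)** *Let $z$ lie strictly between $x$ and $y$ in the order $\prec$, where $x$ and $y$ are not linked. Then $d_c(x,z)<d_c(x,y)$, unless $j_z=h(x,y)\ne j_x$.*

Put $h=h(x,y)$. We have $h(x,z)\ge h$, and only the case of equality needs checking. If $j_x=h$, then $j_y\ne h$ and $\delta(x,y)=1+|\phi(x)-\phi(y)|$. This exceeds both possible values of $\delta(x,z)$. If $j_x\ne h$ and $j_z\ne h$, then $\delta(x,z)=|\phi(x)-\phi(z)|<|\phi(x)-\phi(y)|\le\delta(x,y)$.

A *cylinder* is the set of objects whose padded list has a given prefix. A *block* is a single object, a sweep or a cylinder. A block $T$ is an interval of $\prec$, and for $x\notin T$ the value $h(x,y)$ is the same for all $y\in T$.

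**(b)** *Let $T$ be a block, and let $T_x$ be the set of its members that are not linked with $x$. For any $s\ge0$, at most $8s$ items $x\notin T$ satisfy $r(x,T_x)\le s$.*

We may assume $s\ge1$, since $r(x,T_x)\ge1$. Consider the $N$ such items on one side of $T$. Draw an arc from $x$ to another of them, $z$, if $z$ is counted in $r(x,T_x)$. All out-degrees are at most $s-1$.

Any three of these items span an arc. This is clear if two of them are the same object. Otherwise call them $x,z,z'$ in order of approach to $T$. If $x$ has no arc to $z$ or to $z'$, then (a) gives $j_z=j_{z'}$. In that case (a) gives an arc from $z$ to $z'$.

By Turán's theorem, a graph on $N$ vertices with average degree at most $2(s-1)$ has an independent set of size at least $N/(2s-1)$. So $N\le4s$, and there are two sides.

**(c)** *Let $Y$ be a single object or a slot, with cursor $h$. Let $T$ be the cylinder determined by its first $h-1$ entries, and let $Y^x$ be the set of members of $Y$ linked with $x$. At most $2s$ items $x\in T\setminus Y$ with cursor $h$ satisfy $r(x,Y^x)\le s$.*

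The set $Y$ is an interval of $\prec'$. On one side of it, let $x$ be the farthest such item. Any such item $z$ on that side is the same object as $x$, or has $h(x,z)>h$, or is linked with $x$ and lies between $x$ and $Y$ in $\prec'$. In each case $z$ is counted in $r(x,Y^x)$. So each side has at most $s$ such items.

**(d)** Let $n_b$ be the number of items equal to the object $b$. Apply (b) to the items not linked with $b$, and (c) to those linked with it. Then at most $10\epsilon n_b$ items $x\ne b$ have $r(x,\{b\})\le\epsilon n_b$. We discard these items for every $b$, at most $10\epsilon n$ in total. For a remaining item, the copies of any one opponent form an admissible near group.

*The target is a ground atom or a sweep.* Let $T$ be this block. An item outside $T$ is linked with at most one object of $T$, whose copies we take as the near group. By (b), the other opponents form a far group, with at most $8\epsilon n$ exceptional items.

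An item in $T$ is closer to all the items in $T$ than to any opponent. So it is good unless $T$ has fewer than $\epsilon n$ items. Including (d), at most $19\epsilon n$ items are not good.

*The target is a slot $Y$ with cursor $h$.* Let $T$ be the cylinder of (c). Split it into cylinders $T^{(a)}$ according to the entry $a$ in position $h$. Each of them contains at most one object of $Y$. There are four kinds of items.

1. $x\notin T$. Every $y\in Y$ has $h(x,y)<h=j_y$, so $Y\subseteq T_x$. By (b), all opponents are far, with at most $8\epsilon n$ exceptions.

2. $x\in T^{(a)}\setminus Y$ and $j_x=h$. The copies of the object in $Y\cap T^{(a)}$, if there is one, form the near group. The other members of $Y$ are linked with $x$. By (c) they are far, with at most $2\epsilon n$ exceptions.

3. $x\in T^{(a)}\setminus Y$ and $j_x\ne h$. The near group is as in case 2. Every other $y\in Y$ has $h(x,y)=h$ and $\delta(x,y)>1$. So all items of $T$ with cursor different from $h$ are closer to $x$ than $y$ is. These are exactly the items of the present kind. Hence either all such $y$ are far, or there are fewer than $\epsilon n$ items of this kind.

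4. $x\in Y\cap T^{(a)}$. The opponents in $T^{(a)}$ have rank at least $n_x$. They form a near group unless $n_x$ is less than $\epsilon$ times the number of items in $T^{(a)}$. Summed over $a$, this excludes at most $\epsilon n$ items.

   Now let $y$ be an opponent outside $T^{(a)}$, and note that all objects of $Y$ other than $x$ are linked with $x$. If $y$ is not linked with $x$, then $h(x,y)<h$, or else $h(x,y)=h$ and $\delta(x,y)>1$. In both cases all items of $Y$ are closer to $x$ than $y$ is. If $y$ is linked with $x$, this is still true of the items of $Y$ that equal $x$ or lie on the same side of $x$ as $y$ in $\prec'$. So these opponents are far unless $x$ is among the first or the last $\epsilon n$ items of $Y$ in $\prec'$. This excludes at most $2\epsilon n$ more items.

Including (d), at most $(10+8+2+1+1+2)\,\epsilon n=24\epsilon n$ items are not good. ∎
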